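\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\allowdisplaybreaks

\begin{document}

\title{Neyman-Pearson Causal Discovery with Weak Edges: Two Candidates per Vertex and the Minimax Error Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimax trade-off between false and missed edges in linear Gaussian causal models with equal noise variances, when edges may be arbitrarily weak. Suppose that each of $d$ vertices has at most $q$ parents that are not weak, and that $\rho qd$ false edges are tolerated. For every sample size with $d^{4/3}\log d\ll n\ll d^2/\log^2d$, the minimax fraction of strong edges that are missed tends to exactly $\max\{1-\rho,0\}$. It tends to one when $n\ll d$ and to zero when $n\gg d^2\log d$. The explanation is that the ambiguity left by the data is binary. With no assumption on degrees, weights, conditioning or faithfulness, $O(d^{4/3}\log d)$ samples narrow the structural equations of almost all vertices down to two candidates each. Choosing between the two can require nearly $d^2$ samples, even in graphs of bounded degree.
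\end{abstract}

\section{Introduction}
A causal graph estimated from data is often used to decide which links to examine by experiment. A false link then costs an experiment, while a missed link may never be examined. Shaska and Mitra \cite{SM} formalized this asymmetry as \textit{Neyman-Pearson causal discovery}, in which the false negative rate is minimized under a constraint on the false positive rate. They found the optimal detector for a given graph prior (see also \cite{LSKM}) and bounded its performance by R\'enyi divergences. These divergences are between mixtures over all graphs and are difficult to evaluate. Their prior-free algorithm, $\epsilon$-CUT, has a guarantee only on false positives. A basic question therefore remains: with $n$ samples of $d$ variables, what false negative rate does a given tolerance buy?

We answer this question in the minimax sense, with the exact constant, over a polynomial range of sample sizes. Throughout that range the answer does not depend on $n$. Tolerating one false edge for each strong edge that the graph may contain is enough to find almost all strong edges. Any smaller tolerance forces a proportional loss until $n$ is nearly $d^2$.

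Equal noise variances make the graph identifiable \cite{PB}, and a causal order can be read from conditional variances \cite{CDW}. Exact recovery is now well understood. For in-degree $q$, it takes about $q\log d$ samples \cite{GTA}, and recent work removes condition number bounds \cite{DKY} or attains this rate in polynomial time \cite{HOST}. These results require a lower bound on the weight of \textit{every} edge. One might expect that, without this assumption, only the weak edges would be lost. Our converse shows that a small part of the graph, containing weak edges, can make almost all strong edges ambiguous.

That weak edges obstruct uniform inference was shown in \cite{RSSW}. For a fixed graph, \cite{Zhao} classifies the weak edges that lengthen confidence intervals for a causal effect, and \cite{SD} constructs confidence regions under equal variances. False discoveries are controlled in \cite{JCES} under a weak form of faithfulness, with unresolved directions marked as ambiguous. Our question is how much ambiguity must remain as the graph grows.

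We use the viewpoint of list decoding \cite{Elias,CSV}, in which the output is a short list that contains the truth. We also use a lemma of Beame and Huynh-Ngoc on three permutations \cite{BH}, the reversal of covered edges \cite{Chickering}, and the XOR lemma for total variation \cite{SV}. The forms that we need are proved below.

The paper makes the following contributions.
\begin{enumerate}
\item We prove a structural theorem for arbitrary covariance matrices. If three variable orders have nearly the same residual variances, then at almost every vertex two of them give nearly the same equation.
\item We derive a prior-free algorithm, 2-LIST, that returns at most two candidate equations per vertex. With $O(d^{4/3}\log d)$ samples, almost every list contains an accurate one, whatever the graph.
\item We construct bounded-degree graphs for which no detector can choose between the two candidates from $o(d^2/\log^2d)$ samples.
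\item We combine these results to obtain the exact limiting Neyman-Pearson trade-off.
\end{enumerate}

Section \ref{sec:form} sets up the problem and Section \ref{sec:limits} states the trade-off and the converse bounds. Section \ref{sec:alg} develops 2-LIST, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}
Let $\bA\in\mathbb{R}^{d\times d}$, $d\ge2$, be the weighted adjacency matrix of a directed acyclic graph (DAG), where $A_{j,i}$ is the weight of the edge $i\to j$. We observe
\begin{equation}
X_k=\bA X_k+W_k,\qquad k=1,\dots,n,
\end{equation}
where the $W_k$ are independent $N(0,\sigma^2I)$ vectors. As in \cite{SM}, $\sigma$ is known, and we rescale so that $\sigma=1$. Let $\Sigma$ be the covariance of $X_k$ and let $\hat\Sigma=n^{-1}\sum_kX_kX_k^\top$. We write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, with norm $\|\cdot\|_\Sigma$. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

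The \textit{equation} of vertex $j$ is the $j$th row $t_j$ of $I-\bA$. It satisfies $t_j^\top X_k=W_k(j)$. The \textit{strength} of the edge $i\to j$ is $|A_{j,i}|/\omega_i$, where
\begin{equation}
\omega_i^2=(\Sigma^{-1})_{i,i}=1+\sum_lA_{l,i}^2 .
\end{equation}
Thus the weight is measured in units of the standard deviation of $X_k(i)$ given all other variables. The same normalization governs the bounds in \cite{DKY}. When degrees and weights are bounded, strength and absolute weight agree up to a constant factor.

Fix $\beta\in(0,1)$. An edge is \textit{strong} if its strength is at least $\beta$, and \textit{weak} if its strength is below $\beta/2$.

\subsection{Error Metrics}
A detector, possibly randomized, declares a set of vertex pairs to be adjacent. Let $\FP$ be the number of declared pairs that are not adjacent, and let $\FN$ be the number of strong edges whose pair is not declared. For a prior on $\bA$, define
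\begin{equation}
\epsilon^+=\frac{\E\,\FP}{\E\,\#\{\text{non-adjacent pairs}\}},\quad
\epsilon^-=\frac{\E\,\FN}{\E\,\#\{\text{strong edges}\}}.
\end{equation}
These are the rates of \cite{SM}, with misses counted among strong edges. Some such restriction is needed in a minimax analysis, since an arbitrarily weak edge cannot be detected.

\begin{definition}
Fix an integer $q\ge1$. A sequence of priors, indexed by $d$, is \textit{regular} if, for all large $d$,
\begin{enumerate}
\item[(a)] almost surely, each vertex has at most $q$ incoming edges that are not weak;
\item[(b)] the expected number of strong edges is at least $d/2$;
\item[(c)] the expected number of edges is $o(d^2)$.
\end{enumerate}
\end{definition}

There are then at most $qd$ strong edges among about $d^2/2$ pairs. We therefore write the tolerance as $2\rho q/d$, which permits about $\rho qd$ false edges. For a sequence of sample sizes $n=n(d)$, define
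\begin{equation}\label{eq:value}
e^*(\rho)=\sup\ \limsup_{d\to\infty}\ \inf\{\epsilon^-:\ \epsilon^+\le2\rho q/d\}.
\end{equation}
The supremum is over regular sequences of priors. The infimum is over all detectors, which may depend on the prior.

\subsection{Definitions}
\begin{definition}
For an order $\pi$ of the vertices, let $S_j^\pi$ be the set of predecessors of $j$. Let $t_j^\pi$ minimize $\|t\|_\Sigma$ over the vectors supported on $S_j^\pi\cup\{j\}$ whose $j$th entry is one. The \textit{residual variance} and the \textit{normalized equation} of $j$ are
\begin{equation}
v_j^\pi=\|t_j^\pi\|_\Sigma^2,\qquad u_j^\pi=t_j^\pi/\|t_j^\pi\|_\Sigma .
\end{equation}
For two orders, let
\begin{equation}
D(\pi,\pi')=\sum_j|\log v_j^\pi-\log v_j^{\pi'}|.
\end{equation}
\end{definition}

Here $v_j^\pi$ is the conditional variance of $X_k(j)$ given its predecessors. It can only increase when predecessors are removed, and $\prod_jv_j^\pi=\det\Sigma$ for every $\pi$. For a topological order of the true DAG, $v_j^\pi=1$ and $u_j^\pi=t_j$.

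We define $\hat t_j^\pi$ and $\hat u_j^\pi$ in the same way with $\hat\Sigma$ in place of $\Sigma$. The estimated residual variance is
\begin{equation}
\hat v_j^\pi=\frac{n}{n-|S_j^\pi|}\,\|\hat t_j^\pi\|_{\hat\Sigma}^2 .
\end{equation}

\section{Fundamental Limits}\label{sec:limits}
The squared strengths of the edges leaving a vertex sum to less than one, so a graph has fewer than $d/\beta^2$ strong edges. We take $\beta<q^{-1/2}$, which allows nearly $qd$ of them. We write $a\ll b$ for $a/b\to0$.

\begin{theorem}\label{thm:main}
Fix $q\ge1$, $0<\beta<q^{-1/2}$ and $\rho>0$. Then
\begin{equation*}
e^*(\rho)=
\begin{cases}
1,& n\ll d,\\
\max\{1-\rho,0\},& d^{4/3}\log d\ll n\ll d^2/\log^2d,\\
0,& n\gg d^2\log d.
\end{cases}
\end{equation*}
These values are approached arbitrarily closely by detectors that do not use the prior.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

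The converse in the middle regime starts from a construction that hides the direction of a long path.

\begin{proposition}\label{prop:hide}
Let $0<b<1$, and let $\ell,m,K$ be positive integers such that $w=1-(1-b^2)^{1/m}\le1/2$. There are random DAGs $\bA^+$ and $\bA^-$ on a common set of $\ell+m(6K+4)$ vertices with the following properties.
\begin{enumerate}
\item Degrees are at most $6$, and weights are at most $2$ in absolute value.
\item Both contain a path $y_0,\dots,y_{\ell+1}$ with weights $b$, directed forward in $\bA^+$ and backward in $\bA^-$. The vertices $y_1,\dots,y_\ell$ have no other edges.
\item The laws of $n$ samples, averaged over $\bA^+$ and over $\bA^-$, are within total variation distance $m(w\sqrt n)^{K+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:hide}.
\end{proof}

A hidden direction can be converted into hidden adjacencies at almost every vertex.

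\begin{proposition}\label{prop:plateau}
Let $\beta<q^{-1/2}$ and $n\ll d^2/\log^2d$. For every sufficiently large integer $J$ there is a regular sequence of priors, with degrees and weights bounded in terms of $q$ and $J$, under which every detector satisfies
\begin{equation}
\E\,\FP+\E\,\FN\ge(1-5/J-o(1))\,qd .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:plateau}.
\end{proof}

We make three remarks on these results.
\begin{enumerate}
\item The sample complexity is discontinuous in the tolerance. For $\rho\ge1$, a vanishing false negative rate is possible with $d^{4/3+o(1)}$ samples. For every fixed $\rho<1$, it takes $d^{2+o(1)}$ samples.
\item The converse covers detectors that know the prior, including the optimal detector of \cite{SM}. In the three regimes of Theorem \ref{thm:main}, knowing the prior has no worst-case value.
\item The graphs in Proposition \ref{prop:plateau} have bounded degree. If all their weights were also bounded away from zero, $O(\log d)$ samples would recover them exactly \cite{DKY}. The minimum-weight assumption thus accounts for a factor of nearly $d^2$, even when only strong edges are sought.
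\end{enumerate}

\section{2-LIST}\label{sec:alg}
An example explains why two candidates are natural. Take a stationary autoregression $Y_{k+1}=bY_k+W_{k+1}$ of any finite length. It has the same law when run backward. In both orders, every residual variance equals one except that of the first vertex. Hence $D=-2\log(1-b^2)$ regardless of the length, although the two orders assign a different equation to every vertex.

In this example the orders visit the disputed vertices in opposite directions. The next lemma shows that this is unavoidable. It holds for every positive definite $\Sigma$.

\begin{lemma}\label{lem:chain}
If the vertices of a set $\mathcal C$ appear in the same relative order in $\pi$ and $\pi'$, then
\begin{equation}
\sum_{j\in\mathcal C}\|u_j^\pi-u_j^{\pi'}\|_\Sigma^2\le2D(\pi,\pi').
\end{equation}
\end{lemma}
\begin{proof}
Choose real functions $\tau$ and $\tau'$ on the vertices that increase strictly along $\pi$ and $\pi'$, respectively. By the hypothesis, we can make them agree on $\mathcal C$ and have no other coincidence of values. Let $\nu$ be the order that sorts the vertices by $\max\{\tau,\tau'\}$.

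If $\tau(j)\ge\tau'(j)$, then $S_j^\nu\subseteq S_j^\pi$. If $\tau'(j)\ge\tau(j)$, then $S_j^\nu\subseteq S_j^{\pi'}$. Put
\begin{equation*}
g_j=\log v_j^\nu-\tfrac12\big(\log v_j^\pi+\log v_j^{\pi'}\big).
\end{equation*}
At least one inclusion holds for every $j$, so
\begin{equation*}
g_j\ge-\tfrac12|\log v_j^\pi-\log v_j^{\pi'}|.
\end{equation*}
The residual variances of each order multiply to $\det\Sigma$, so $\sum_jg_j=0$. Therefore $\sum_{j\in\mathcal C}g_j\le D(\pi,\pi')/2$.

For $j\in\mathcal C$ both inclusions hold. The vector $t_j^\nu-t_j^\pi$ is then supported on $S_j^\pi$, so it is $\Sigma$-orthogonal to $t_j^\pi$. This gives $\langle u_j^\nu,u_j^\pi\rangle_\Sigma=(v_j^\pi/v_j^\nu)^{1/2}$. Since $1-x\le-\log x$,
\begin{equation*}
\|u_j^\nu-u_j^\pi\|_\Sigma^2\le\log(v_j^\nu/v_j^\pi).
\end{equation*}
The same holds for $\pi'$. By the triangle inequality, $\|u_j^\pi-u_j^{\pi'}\|_\Sigma^2\le4g_j$. Summing over $\mathcal C$ proves the lemma.
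\end{proof}

Three orders cannot be pairwise opposite, and this limits the number of vertices with three different equations.

\begin{theorem}\label{thm:three}
Let $\Sigma$ be positive definite, let $\pi_1,\pi_2,\pi_3$ be orders, and let $\gamma>0$. Let $\mathcal T$ be the set of vertices $j$ such that $\|u_j^{\pi_a}-u_j^{\pi_b}\|_\Sigma\ge\gamma$ for all $a<b$. Then
\begin{equation}
|\mathcal T|\le\prod_{a<b}\frac{2D(\pi_a,\pi_b)}{\gamma^2}.
\end{equation}
\end{theorem}
\begin{proof}
We use the fact that, for three permutations of a set, the product of the pairwise longest common subsequence lengths is at least the size of the set \cite{BH}. For $j\in\mathcal T$, let $L_{ab}(j)$ be the greatest length of a sequence in $\mathcal T$ that ends at $j$ and increases in both $\pi_a$ and $\pi_b$. Lemma \ref{lem:chain} gives
\begin{equation*}
1\le L_{ab}(j)\le2D(\pi_a,\pi_b)/\gamma^2 .
\end{equation*}
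Two distinct vertices of $\mathcal T$ have the same relative order in some pair $\pi_a,\pi_b$, and their values of $L_{ab}$ then differ. Hence $j\mapsto(L_{12}(j),L_{13}(j),L_{23}(j))$ is injective on $\mathcal T$.
\end{proof}

\begin{algorithm}[t]
\caption{2-LIST}\label{alg}
Inputs: $n\ge d$ samples and $\gamma,\delta\in(0,1)$.

Put $H=18d\sqrt{(\log d)/n}$. Call an order $\pi$ \textit{plausible} if $\sum_j|\log\hat v_j^\pi|\le H$. Start with an empty list $\mathcal L_j$ for each vertex $j$.
\begin{enumerate}
\item Call $j$ \textit{new for} $\pi$ if $|\mathcal L_j|<2$ and $\|\hat u_j^\pi-u\|_{\hat\Sigma}>\gamma/2$ for all $u\in\mathcal L_j$.
\item If some plausible order $\pi$ has at least $\delta d/2$ new vertices, append $\hat u_j^\pi$ to $\mathcal L_j$ for each of them and return to Step 1.
\item Otherwise output $\mathcal L_1,\dots,\mathcal L_d$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} collects equations from orders whose residual variances are consistent with equal noise. We say that $j$ is \textit{covered} if some $u\in\mathcal L_j$ satisfies $\|u-t_j\|_\Sigma\le\gamma$. Such a candidate recovers the noise at $j$ with mean squared error at most $\gamma^2$. By the Cauchy-Schwarz inequality, it also satisfies
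\begin{equation}\label{eq:coef}
|u(i)+A_{j,i}|\le\gamma\omega_i\qquad\text{for all }i\ne j.
\end{equation}

\begin{theorem}\label{thm:list}
For every DAG $\bA$, each of the following statements holds with probability at least $1-3e^{-d}$.
\begin{enumerate}
\item If $n\ge Cd^{4/3}(\log d)/(\delta^2\gamma^4)$, all but at most $\delta d$ vertices are covered.
\item If $n\ge Cd^2(\log d)/\gamma^4$, every vertex is covered and every list has one element.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:list}.
\end{proof}

To obtain an edge detector, run 2-LIST with $\gamma=\beta/8$ and put $\hat\omega_i^2=(\hat\Sigma^{-1})_{i,i}$. For each $j$ and each $u\in\mathcal L_j$, form the set
\begin{equation}\label{eq:declare}
\{i\ne j:\ |u(i)|\ge\tfrac34\beta\hat\omega_i\}.
\end{equation}
If this set has at most $q$ elements, declare all of them adjacent to $j$. At most $2qd$ pairs are ever declared.

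\begin{theorem}\label{thm:edges}
Suppose that each vertex has at most $q$ incoming edges that are not weak. If $n\ge Cd^{4/3}(\log d)/(\delta^2\beta^4)$, then with probability at least $1-3e^{-d}$,
\begin{equation}
\FP\le(1+\delta)qd,\qquad\FN\le\delta qd .
\end{equation}
If $n\ge Cd^2(\log d)/\beta^4$, then $\FP=\FN=0$ with at least the same probability.
\end{theorem}
\begin{proof}
See Appendix \ref{app:edges}.
\end{proof}

Some comments on Theorems \ref{thm:list} and \ref{thm:edges} follow.
\begin{enumerate}
\item Both are finite-sample statements about a fixed graph. Theorem \ref{thm:list} permits dense graphs, unbounded weights and exact path cancellations.
\item The list size two is optimal for $n\ll d^2/\log^2d$. With one candidate per vertex, the proof of Theorem \ref{thm:edges} would give $\FP+\FN\le2\delta qd$. For small $\delta$ this contradicts Proposition \ref{prop:plateau}.
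\item The lists are local. Different parts of the graph may be ambiguous independently, so the data need not narrow the whole graph down to two possibilities.
\end{enumerate}

\subsection{Complexity Analysis}
The quantities $\hat u_j^\pi$ and $\hat v_j^\pi$ depend only on $(j,S_j^\pi)$, so there are $d2^{d-1}$ regressions. Step 2 is a dynamic program over subsets. For each set $S$ and each count of new vertices, it stores the smallest value of $\sum_{j\in S}|\log\hat v_j^\pi|$ among orders that begin with $S$. The lists hold at most $2d$ vectors in total, so Step 2 succeeds at most $4/\delta$ times. The overall cost is $\mathcal O(nd^2+2^dd^4/\delta)$ arithmetic operations. This is exponential, with base $2$ in place of the base $4$ of $\epsilon$-CUT \cite{SM}.

\section{Conclusions}\label{sec:concl}
Well before an equal-variance causal graph can be learned, the equations of almost all its vertices can be narrowed down to two candidates each. This fact and a matching converse determine the minimax Neyman-Pearson trade-off, which stays on the line $\max\{1-\rho,0\}$ from about $d^{4/3}$ samples to about $d^2$.

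Theorem \ref{thm:main} does not cover sample sizes between $d$ and $d^{4/3}\log d$, or the logarithmic window around $d^2$. A version of Theorem \ref{thm:three} that is quadratic in $D$ would reduce the first gap to a logarithmic factor, but we do not know whether one holds. We also leave open whether the two candidates can be found in polynomial time.

\appendix
\subsection{Proof of Theorem \ref{thm:list}}\label{app:list}
We first control the regressions of all orders simultaneously.

\begin{lemma}\label{lem:conc}
Let $n\ge144d$ and $\zeta=6\sqrt{d/n}$. With probability at least $1-3e^{-d}$, the following hold for all $\pi$ and $j$:
\begin{align}
(1-\zeta)\Sigma\preceq\hat\Sigma&\preceq(1+\zeta)\Sigma,\label{eq:spec}\\
\sum_i|\log\hat v_i^\pi-\log v_i^\pi|&\le H,\label{eq:var}\\
\|\hat u_j^\pi-u_j^\pi\|_\Sigma^2&\le3\zeta.\label{eq:row}
\end{align}
\end{lemma}
\begin{proof}
The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}. Taking $s=\sqrt{2d}$ gives \eqref{eq:spec} with probability at least $1-2e^{-d}$. Note that $\zeta\le1/2$.

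Fix $\pi$ and put $\xi_i=(\hat v_i^\pi/v_i^\pi)^{1/2}$. By the Bartlett decomposition of the Wishart distribution \cite{Muirhead}, the $\xi_i^2$ are independent with laws $\chi^2_{k_i}/k_i$, where $k_i=n-|S_i^\pi|\ge n/2$. Thus $\sum_i|\xi_i-1|$ is distributed as a $\sqrt{2d/n}$-Lipschitz function of a standard Gaussian vector. Its mean is at most $\sum_i\E|\xi_i^2-1|\le2d/\sqrt n$.

An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$ \cite{BLM}. Hence, except with probability $e^{-d}d^{-d}$,
\begin{equation*}
\sum_i|\xi_i-1|\le\frac{2d(1+\sqrt{1+\log d})}{\sqrt n}\le\frac H3 .
\end{equation*}
Take a union bound over the $d!$ orders. On \eqref{eq:spec} we have $\xi_i^2\ge1/2$, so $|\log\xi_i^2|\le3|\xi_i-1|$. This proves \eqref{eq:var}.

For \eqref{eq:row}, drop the indices $\pi$ and $j$. The vector $\hat t-t$ is $\Sigma$-orthogonal to $t$, and $\|\hat t\|_{\hat\Sigma}\le\|t\|_{\hat\Sigma}$. On \eqref{eq:spec}, therefore,
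\begin{equation*}
\langle\hat u,u\rangle_\Sigma=\frac{\|t\|_\Sigma}{\|\hat t\|_{\hat\Sigma}}\ge(1+\zeta)^{-1/2}\ge1-\frac\zeta2 .
\end{equation*}
Also $\|\hat u\|_\Sigma^2\le(1-\zeta)^{-1}\le1+2\zeta$. Expanding the square gives \eqref{eq:row}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Work on the event of Lemma \ref{lem:conc}. Either sample size condition ensures $\sqrt{3\zeta}\le\gamma/10$. In particular, the two norms differ by a factor of at most $1.01$.

Let $\pi_0$ be a topological order of the true DAG. By \eqref{eq:var}, $\pi_0$ is plausible, and every plausible order has $\sum_j|\log v_j^\pi|\le2H$. Hence
\begin{equation}\label{eq:D}
D(\pi,\pi')\le4H\quad\text{for all plausible }\pi,\pi'.
\end{equation}

Say that $\pi$ and $\pi'$ \textit{disagree at} $j$ if $\|\hat u_j^\pi-\hat u_j^{\pi'}\|_{\hat\Sigma}>\gamma/2$. By \eqref{eq:row}, disagreement implies
\begin{equation}\label{eq:far}
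\|u_j^\pi-u_j^{\pi'}\|_\Sigma\ge\frac{\gamma}{2.02}-\frac\gamma5\ge\frac\gamma4 .
\end{equation}
If $\pi$ and $\pi_0$ do not disagree at $j$, then
\begin{equation}\label{eq:near}
\|\hat u_j^\pi-t_j\|_\Sigma\le0.505\gamma+0.1\gamma\le\gamma .
\end{equation}

Let $j$ be uncovered at termination. By \eqref{eq:near}, $\pi_0$ disagrees at $j$ with each order that contributed to $\mathcal L_j$. If $|\mathcal L_j|<2$, then $j$ is new for $\pi_0$. There are fewer than $\delta d/2$ such vertices, because the algorithm stopped.

If $|\mathcal L_j|=2$, the two contributing orders and $\pi_0$ disagree pairwise at $j$. At most $4/\delta$ orders were used, and they form at most $8/\delta^2$ pairs. Apply Theorem \ref{thm:three} to each pair together with $\pi_0$, using \eqref{eq:D} and \eqref{eq:far}. The number of such vertices is at most
\begin{equation*}
\frac8{\delta^2}\Big(\frac{128H}{\gamma^2}\Big)^3 .
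\end{equation*}
This is at most $\delta d/2$ when $n\ge Cd^{4/3}(\log d)/(\delta^2\gamma^4)$, which proves the first statement.

If $n\ge Cd^2(\log d)/\gamma^4$, then $8H<\gamma^2/16$. Lemma \ref{lem:chain} with $\mathcal C=\{j\}$, together with \eqref{eq:D} and \eqref{eq:far}, shows that no two plausible orders disagree anywhere. The first round puts one vector in every list, and no later round adds any. Every vertex is covered by \eqref{eq:near}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edges}}\label{app:edges}
\begin{proof}
Work on the same event. By \eqref{eq:spec}, $\hat\omega_i$ and $\omega_i$ differ by a factor of at most $1.01$. Let $u$ be a candidate that covers $j$, and apply \eqref{eq:coef} with $\gamma=\beta/8$. If $i\to j$ is strong, then
\begin{equation*}
|u(i)|/\hat\omega_i\ge(7\beta/8)/1.01>3\beta/4 .
\end{equation*}
If $i\to j$ is weak or absent, then
\begin{equation*}
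|u(i)|/\hat\omega_i\le1.01\cdot5\beta/8<3\beta/4 .
\end{equation*}
The set \eqref{eq:declare} therefore contains all strong parents of $j$, consists of true parents, and has at most $q$ elements.

A covered vertex thus causes no misses and at most $q$ false positives, all from its other candidate. An uncovered vertex causes at most $q$ misses and $2q$ false positives. Both claims now follow from Theorem \ref{thm:list}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hide}}\label{app:hide}
\begin{proof}
We use the name of a vertex for its variable. The density of a model with unit noise variances is proportional to $e^{-Q/2}$, where the \textit{form} $Q$ is the sum of the squared residuals of the structural equations. Noise terms are omitted from the equations below. We repeatedly use the edge reversal identity
\begin{equation}\label{eq:rev}
(s-ct)^2+(1-c^2)t^2=(t-cs)^2+(1-c^2)s^2 .
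\end{equation}

\textit{Step 1: spreading the evidence over $m$ vertices.} For $1\le k\le m$, put
\begin{equation*}
\theta_k=(1-w)^k,\qquad p_k=\sqrt{\frac{1-\theta_{k-1}}{1-w}},
\end{equation*}
with $\theta_0=1$. Thus $p_1=0$ and $\theta_m=1-b^2$.

A \textit{ramp} has vertices $x_1,\dots,x_m$ and \textit{ports} $z_1,\dots,z_m$. In the inward ramp, the ports have no parents and
\begin{equation*}
x_k=p_kx_{k-1}+\sqrt w\,z_k .
\end{equation*}
In the outward ramp, $x_m$ receives its equation from elsewhere, and
\begin{align*}
z_k&=\sqrt w\,(x_k-p_kx_{k-1}),&&1\le k\le m,\\
x_{k-1}&=(1-w)p_kx_k,&&2\le k\le m.
\end{align*}
Let $Q_{\rm in}$ and $Q_{\rm out}$ be their forms, and write $f_k=x_k-p_kx_{k-1}$. By \eqref{eq:rev},
\begin{equation*}
(f_k-\sqrt w z_k)^2+(1-w)z_k^2=(z_k-\sqrt wf_k)^2+(1-w)f_k^2 .
\end{equation*}
For $k\ge2$, \eqref{eq:rev} with $s=\sqrt{1-w}\,x_k$, $t=x_{k-1}$ and $c=\sqrt{1-\theta_{k-1}}$ gives
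\begin{equation*}
(1-w)f_k^2+\theta_{k-1}x_{k-1}^2=(x_{k-1}-(1-w)p_kx_k)^2+\theta_kx_k^2 .
\end{equation*}
Also $(1-w)f_1^2=\theta_1x_1^2$. Summing over $k$,
\begin{equation}\label{eq:ramp}
Q_{\rm in}-w\sum_kz_k^2=Q_{\rm out}+(1-b^2)x_m^2 .
\end{equation}

Take two ramps $(x,z)$ and $(x',z')$, and join $y_0=x_m$ to $y_{\ell+1}=x'_m$ by the path. In the \textit{backbone} $F^+$, the first ramp is inward, $y_{k+1}=by_k$, and the second ramp is outward. The backbone $F^-$ is the mirror image. By \eqref{eq:rev}, the expression
\begin{equation*}
(1-b^2)y_0^2+\sum_{k=0}^\ell(y_{k+1}-by_k)^2
\end{equation*}
is unchanged when the path is reversed. Together with \eqref{eq:ramp}, this gives
\begin{equation}\label{eq:Q0}
Q_{F^+}-w\sum_kz_k^2=Q_{F^-}-w\sum_k(z'_k)^2=:Q_0 .
\end{equation}

\textit{Step 2: links.} Put $\kappa=1/(1-w)$ and $a=\sqrt{w(1-w)}$. A \textit{link} between vertices $r$ and $r'$ has its own middle vertex $e$. Write $\xi_e=e-ar-ar'$.

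An \textit{idle} link has the single equation $e=ar+ar'$, with form $\xi_e^2$. A link that is \textit{active from $r$ to $r'$} has the two equations $e=ar$ and $r'=\kappa a(e-ar)$. Its form is
\begin{equation}\label{eq:link}
(e-ar)^2+(r'-\kappa a(e-ar))^2=\kappa\xi_e^2+(1-w)(r')^2,
\end{equation}
because $\kappa a^2=w$ and $1+\kappa w=\kappa$.

\textit{Step 3: ladders.} For each $k$, attach a \textit{ladder} with levels $0,\dots,K$. Level $0$ is $(z_k,z'_k)$, and every other level is an ordered pair of new \textit{rail} vertices. Consecutive levels are joined by all four links. This adds $6K$ vertices for each $k$.

A ladder is configured by signs $s_1,\dots,s_{K+1}$. For $l\le K$, two of the links between levels $l-1$ and $l$ are active and two are idle. The active ones are the parallel pair if $s_l=1$ and the crossing pair if $s_l=-1$. The active links form two disjoint lines from level $K$ to level $0$.

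Call the first vertex of level $K$ the \textit{source} if $s_{K+1}=1$, and the second vertex otherwise. The source has no parents, and its line is directed toward level $0$. The other line is directed away from level $0$. The inbound line ends at $z_k$ exactly when $\prod_ls_l=1$.

To generate $\bA^\pm$, take the backbone $F^\pm$. Independently for each ladder, draw the signs uniformly subject to $\prod_ls_l=\pm1$. Each inbound line ends at a port that had no parents in $F^\pm$, and it supplies that port's equation. Every vertex now has exactly one equation.

The graph is acyclic: list the inbound lines, then the backbone, then the outbound lines, then the middle vertices of the idle links. A rail vertex has degree at most $6$, a port at most $5$, and any other vertex at most $4$. All weights are at most $\sqrt2$ in absolute value. This proves the first two properties.

\textit{Step 4: the data reveal only noisy signs.} By \eqref{eq:Q0} and \eqref{eq:link}, the form of the whole graph is, in both cases,
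\begin{equation*}
Q_0+(1-w)\sum_{\rm rails}r^2+w\sum_{\rm sources}r^2+\kappa\sum_{\rm active}\xi_e^2+\sum_{\rm idle}\xi_e^2 .
\end{equation*}
Replace each variable $e$ by $\xi_e$. This invertible linear map does not depend on the signs or on the direction, and it splits the data into independent blocks.

Each sign $s_l$ with $l\le K$ affects only its four variables $\xi_e$. The sign $s_{K+1}$ affects only the two rail variables of level $K$. The law of everything else is fixed. Flipping a sign exchanges the variances within at most two pairs of independent coordinates, and the variances in each pair have ratio $\kappa$.

Let $P_l^\pm$ be the law of $n$ samples of the block of $s_l$ when $s_l=\pm1$. The Kullback-Leibler divergence between them is at most
\begin{equation*}
n(\kappa+\kappa^{-1}-2)=\frac{nw^2}{1-w}\le2nw^2 .
\end{equation*}
By Pinsker's inequality, $\mathrm{TV}(P_l^+,P_l^-)\le w\sqrt n$.

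Under $\bA^\pm$, the blocks of one ladder have joint law
\begin{equation*}
\bigotimes_{l=1}^{K+1}\frac{P_l^++P_l^-}2\ \pm\ \bigotimes_{l=1}^{K+1}\frac{P_l^+-P_l^-}2 .
\end{equation*}
These two laws are at total variation distance $\prod_l\mathrm{TV}(P_l^+,P_l^-)$, which is the XOR lemma of \cite{SV}. Adding this bound over the $m$ independent ladders proves the third property.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plateau}}\label{app:plateau}
\begin{proof}
Fix $J\ge3$ and put $b=1-1/J$. Let $\ell$ be the largest integer with $\ell\le d/(J+4)$ such that $q$ divides $\ell'=\ell-2J-3$. Apply Proposition \ref{prop:hide} with
\begin{equation*}
K=\lceil\log d\rceil,\qquad m=\lfloor\ell/(10JK)\rfloor .
\end{equation*}
The resulting graphs have at most $\ell/J$ vertices besides $y_1,\dots,y_\ell$. Moreover, $w\le(\log J)/m=O((\log d)/d)$. Hence $w\sqrt n\to0$, and
\begin{equation}\label{eq:tv}
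\Delta:=m(w\sqrt n)^{K+1}\to0 .
\end{equation}

\textit{Step 1: turning direction into adjacency.} Put $\eta_0=b$ and $\eta_i=1-(i-1)/J$ for $1\le i\le J$. Let $\mathcal K=\{J+2,\dots,\ell-J-2\}$, a set of $\ell'$ indices. For $k\in\mathcal K$, define a vector $g^k$ by
\begin{equation*}
g^k(y_{k+1+i})=\eta_i,\qquad g^k(y_{k-i})=-\eta_i,\qquad 0\le i\le J,
\end{equation*}
with all other entries zero.

The vector $(I-\bA^\pm)g^k$ is supported on $y_{k-J-1},\dots,y_{k+J+2}$. Its entry at $y_i$ is $g^k(y_i)-bg^k(y_{i\mp1})$. The two central entries are
\begin{equation}\label{eq:central}
\begin{array}{c|cc}
 & y_k & y_{k+1}\\ \hline
(I-\bA^+)g^k & 0 & b(1+b)\\
(I-\bA^-)g^k & -b(1+b) & 0
\end{array}
\end{equation}
and every other entry is at most $2/J$ in absolute value.

\textit{Step 2: the prior.} Take $J$ independent copies of the construction, each with a uniformly random direction. Let $\bA^{(c)}$ and $\tilde X^{(c)}$ be the graph and the data vector of copy $c$. Write $k'\sim k$ if $k,k'\in\mathcal K$ are congruent modulo $\ell'/q$. Each class has $q$ elements. The observed variables are $X^{(1)}=\tilde X^{(1)}$ and
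\begin{equation}\label{eq:mix}
X^{(c)}=\tilde X^{(c)}+J\sum_{(k',k):\,k'\sim k}X^{(c-1)}(y_{k'})\,g^k
\end{equation}
for $c\ge2$.

Multiplying \eqref{eq:mix} by $I-\bA^{(c)}$ shows that these variables follow a DAG with unit noise variances. It has the edges of all the copies. In addition, each vertex $y_{k'}$ of copy $c-1$ with $k'\in\mathcal K$ has edges into copy $c$, with weight vector
\begin{equation*}
J\sum_{k\sim k'}(I-\bA^{(c)})g^k .
\end{equation*}
We call these vertices \textit{drivers}. For large $d$, the $q$ terms in the sum have disjoint supports.

Give each vertex of the copies that is not a driver a new child of its own, with edge weight $J$. The total number of vertices is at most $(J+3)\ell+J(2J+3)\le d$. Add isolated vertices to reach $d$. Degrees and weights are bounded in terms of $q$ and $J$.

\textit{Step 3: regularity.} A driver $i$ has
\begin{equation*}
\omega_i^2=1+b^2+qJ^2\big(b^2(1+b)^2+O(1/J)\big).
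\end{equation*}
It has $q$ \textit{central} edges, given by \eqref{eq:central}, and their strength tends to $q^{-1/2}>\beta$ as $J\to\infty$.

Every vertex $i$ of the copies has $\omega_i\ge J$. Apart from the central edges and the edges to the added children, all weights are at most $2$ in absolute value, so those edges have strength at most $2/J$. For large $J$, the central edges are therefore strong and those other edges are weak.

Each vertex receives at most $q$ central edges, and each added child has a single parent. The number of central edges is
\begin{equation*}
M=q\ell'(J-1)\ge(1-5/J-o(1))\,qd .
\end{equation*}
Hence the sequence of priors is regular.

\textit{Step 4: errors.} By \eqref{eq:central}, there are $2M$ distinct pairs, each formed by a driver and a vertex of the next copy, with the following property. The pair is a strong edge for one direction of that copy and is not adjacent for the other.

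The map \eqref{eq:mix} and the equations of the added children do not depend on the directions. So the two laws of the full sample, conditional on the direction of one copy, are within total variation distance $\Delta$. Every detector therefore errs on each of the $2M$ pairs with probability at least $(1-\Delta)/2$. Thus
\begin{equation*}
\E\,\FP+\E\,\FN\ge(1-\Delta)M,
\end{equation*}
and \eqref{eq:tv} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\textit{Achievability.} Let $n\gg d^{4/3}\log d$ and fix $\delta\in(0,1)$. Run the detector of Theorem \ref{thm:edges}, and keep each declared pair independently with probability $p=\min\{1,\rho/(1+2\delta)\}$.

Under a regular sequence of priors, the expected number of non-adjacent pairs is $(1-o(1))d^2/2$. Since $\FP\le2qd$ and $\FN\le qd$ always hold, the failure event contributes $o(d)$ to each expectation. For large $d$, therefore,
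\begin{align*}
\epsilon^+&\le p\,(1+\delta+o(1))\,2q/d\le2\rho q/d,\\
\epsilon^-&\le1-p+2\delta q+o(1).
\end{align*}
Letting $\delta\to0$ gives $e^*(\rho)\le\max\{1-\rho,0\}$. If $n\gg d^2\log d$, keep every declared pair. The second part of Theorem \ref{thm:edges} then gives $e^*(\rho)=0$.

\textit{Converse for $n\ll d^2/\log^2d$.} The constraint in \eqref{eq:value} implies $\E\,\FP\le\rho qd$. There are at most $qd$ strong edges, so Proposition \ref{prop:plateau} gives $\epsilon^-\ge1-\rho-5/J-o(1)$. Letting $J\to\infty$ gives $e^*(\rho)\ge1-\rho$.

\textit{Converse for $n\ll d$.} Put $d'=d-n$, and fix $\lambda\ge3$ with $\lambda/\sqrt{1+\lambda^2}\ge\beta$. Let $B$ be a uniformly random directed Hamiltonian path on $d'$ vertices, with all weights $\lambda$, and let $\tilde Y$ follow $B$. Let $Z\sim N(0,I_n)$ be the remaining variables. Let $G$ be a $d'\times n$ matrix with independent entries uniform on $[1,2]$. The observed variables are $Z$ and
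\begin{equation*}
Y=\tilde Y+RGZ,
\end{equation*}
where $R>0$ is chosen below.

This is a DAG with the edges of $B$ and with edges from $Z$ of weights $R(I-B)G$. The entries of $(I-B)G$ lie between $1$ and $2\lambda$ in absolute value. The edges from $Z$ therefore have strength at most $2\lambda/\sqrt{d'}$ and are weak for large $d$. There are $d'-1$ strong edges and $o(d^2)$ edges in all, so the priors are regular.

Arrange the $n$ samples as the columns of matrices $\mathbf Z$, $\mathbf Y$ and $\tilde{\mathbf Y}$. The square matrix $\mathbf Z$ is almost surely invertible, so the data are equivalent to
\begin{equation*}
\big(\mathbf Z,\ R^{-1}\mathbf Y\mathbf Z^{-1}\big)=\big(\mathbf Z,\ G+R^{-1}\tilde{\mathbf Y}\mathbf Z^{-1}\big).
\end{equation*}
Translation is continuous in $L^1$. Hence, for each $B$, the law of this pair tends in total variation to the law of $(\mathbf Z,G)$ as $R\to\infty$. Choose $R$ so that the distance is at most $1/d$ for each of the finitely many paths.

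Fix a detector that satisfies the constraint. For a pair $\{i,j\}$ of path vertices, let $p_{ij}$ be the probability that it is declared under the limiting law. Given any $B$, the true probability is within $1/d$ of $p_{ij}$. The pair is an edge with probability $2/d'$. Therefore
\begin{equation*}
\rho qd\ge\E\,\FP\ge(1-2/d')\sum_{\{i,j\}}(p_{ij}-1/d),
\end{equation*}
so $\sum p_{ij}=O(d)$. The expected number of strong edges found is at most $(2/d')\sum(p_{ij}+1/d)=O(1)$. Thus $\epsilon^-\to1$.
\end{proof}

\end{document}
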